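# DEAD TIME AND THE CONVEXITY HYPOTHESIS FOR VOLTERRA INTEGRODIFFERENTIAL EVOLUTION INCLUSIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

Volterra evolution inclusions with a bounded kernel, driven by a monotone coercive operator on a compact Gelfand triple, are known to be solvable for upper semicontinuous, convex valued perturbations. We ask for which kernels the memory makes convexity unnecessary. For operator valued kernels on an infinite dimensional Hilbert space $H$ the answer is complete: convexity can be dropped, for all triples over $H$ and all data, if and only if the kernel vanishes near $t=0$. For scalar kernels the same criterion holds in each fixed triple of dimension at least two. We also treat two classes of kernels with the operator and the initial state prescribed: those whose primitive is noncompact at arbitrarily small times and, in any dimension, those with a nonoscillating analytic coefficient, however flat at the origin. For both we construct a two-valued upper semicontinuous perturbation with no local solution. Two examples conclude the paper. One is an explicit scalar field $F$ for which $x^{(n)}\in F(x)$ has no solution from rest, whatever the order $n$.

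## 1. Introduction

Papageorgiou [15] proved two existence theorems for the problem

$$\dot x(t)+A(t,x(t))\in\int_0^t k(t-s)F(s,x(s))\,ds,\qquad x(0)=x_0. \tag{$*$}$$

In the first, $F(t,\cdot)$ has closed graph and convex values. In the second it is lower semicontinuous and its values need only be closed. This leaves out fields with closed graph and nonconvex values, such as an on-off thermostat. Convexity still accompanies upper semicontinuity in recent work on inclusions with memory, for instance Jourani-Narváez-Vilches [11].

Without memory the obstruction is classical (Aubin-Cellina [1]). If $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=\{-1,1\}$, then $\dot x\in-\operatorname{Sgn}x$, $x(0)=0$ has no solution. The known remedies restrict $F$, either by monotonicity (Bressan-Cellina-Colombo [3], Farkhi-Donchev-Baier [7]) or through its behavior at the discontinuities (Krastanov-Ribarska-Tsachev [12]; see also Ivanov [10]).

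In $(*)$ one may hope that the kernel is a remedy by itself. The problem $x'''\in-\operatorname{Sgn}x$ corresponds to $k(t)=t$, and it does have solutions which leave the state of rest (Pogromsky-Heemels-Nijmeijer [16]; see also [17], example 3.2). So the classical example breaks down already for this kernel. At the other extreme, if $k$ vanishes near $0$, then $(*)$ can be solved step by step. Kernels such as $e^{-1/t}$ come very close to that. This raises the question: *how flat must the kernel be for convexity to become superfluous?* We have not found it considered in the literature. We show that no degree of flatness is enough.

Section 2 fixes the setting. In section 3 we characterize the operator valued kernels, on an infinite dimensional space, for which the first theorem of [15] survives without convexity (theorem 3.2). The counterexample there is autonomous, but the triple and the operator $A$ depend on the kernel. In section 4 we prescribe $A$ and $x_0$, and obtain time dependent counterexamples for noncompact and for nonoscillating kernels (theorems 4.3 and 4.5). We then deduce the characterization for scalar kernels in any fixed triple of dimension at least two (theorem 4.6). Arbitrary scalar kernels in dimension one and arbitrary matrix kernels remain undecided. Section 5 contains the examples.

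## 2. Preliminaries

Let $T=[0,r]$ and let $H\ne\{0\}$ be a real separable Hilbert space, with norm $|\cdot|$ and inner product $(\cdot,\cdot)$. A *triple over $H$* is a Gelfand triple $(X,H,X^*)$ in which $X$ is separable, reflexive, and densely and compactly embedded in $H$. We write $(k*f)(t)=\int_0^tk(t-s)f(s)\,ds$ and denote Lebesgue measure by $\lambda$. Let $p\ge2$ and $1/p+1/q=1$. Our hypotheses are those of theorem 3.1 of [15], with convexity removed.

$H(A)$: $A:T\times X\to X^*$ satisfies

1. $A$ is measurable in $t$, and hemicontinuous and monotone in $x$;
2. $\|A(t,x)\|_*\le c(1+\|x\|^{p-1})$ and $\langle A(t,x),x\rangle\ge c_1\|x\|^p$, with $c,c_1>0$.

$H(F)$: $F:T\times H\to2^H$ has nonempty closed values and

1. $F$ is graph measurable;
2. the graph of $F(t,\cdot)$ is sequentially closed in $H\times H_w$, where $H_w$ is $H$ with its weak topology;
3. $|F(t,x)|\le a(t)+c_2|x|^{2/q}$, with $a\in L^q_+$.

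$H(k)$: $k:T\to\mathcal L(H)$ is essentially bounded, and $k(\cdot)x$ is measurable for each $x\in H$.

A *solution of $(*)$ on $[0,\tau]$* is a function $x\in L^p(0,\tau;X)$ with $\dot x\in L^q(0,\tau;X^*)$ and $x(0)=x_0$, such that $\dot x+A(t,x)=k*f$ a.e. for some $L^q$-selector $f$ of $F(\cdot,x(\cdot))$. A *local solution* is a solution on $[0,\tau]$ for some $\tau>0$.

DEFINITION I. A kernel has a *dead time* if it vanishes a.e. on $[0,\delta]$ for some $\delta>0$.

DEFINITION II. A *relay* is a multifunction $F(t,x)=U(t,x)b(t)$, where $b\in C(T,H)$ vanishes nowhere and $U:T\times H\to2^{\{-1,1\}}\setminus\{\emptyset\}$ has closed graph.

A relay is bounded and jointly upper semicontinuous, and it satisfies $H(F)$. Its selectors along a trajectory have the form $ub$, with $u$ measurable and $|u|=1$ a.e.

Under $H(A)$, for $g\in L^q(T,H)$ and $x_0\in H$, the problem $\dot x+A(t,x)=g$, $x(0)=x_0$ has a unique solution, which belongs to $C(T,H)$ (Barbu [2], Lions [13]). By monotonicity, two such solutions satisfy

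$$|x_1(t)-x_2(t)|\le|x_1(s)-x_2(s)|+\int_s^t|g_1-g_2|\qquad(s\le t).\tag{2.1}$$

We will use three classical facts.

**(P1)** (Titchmarsh; see Doss [6].) If $\kappa,w\in L^1(0,\tau)$, $\kappa*w=0$ a.e. on $(0,\tau)$ and $\kappa$ has no dead time, then $w=0$ a.e.

**(P2)** (Theorem on bounded moments; see Mikusiński [14].) If $y\in C(T)$ and $\sup_{n\ge1}\left|\int_0^re^{ns}y(s)\,ds\right|<\infty$, then $y=0$.

**(P3)** If a Banach space valued function is differentiable a.e., then its derivative vanishes a.e. on each of its level sets.

Let $B$ be the closed unit ball of $L^\infty(T)$. The norm

$$[w]=\max_{t\in T}\Big|\int_0^tw(s)\,ds\Big|$$

induces the weak$^*$ topology on $B$, and so makes $B$ a compact metric space. When $A$, $x_0$ and $b\in C(T,H)$ are given and $w\in B$, we denote by $x_w$ the solution of

$$\dot x+A(t,x)=k*(wb),\qquad x(0)=x_0.$$

LEMMA 2.1. *If hypotheses $H(A)$ and $H(k)$ hold, then $w\mapsto x_w$ is continuous from $(B,[\cdot])$ into $C(T,H)$.*

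*Proof.* Let $[w_n-w]\to0$. For fixed $t$, approximate $s\mapsto k(t-s)b(s)$ in $L^1(0,t;H)$ by step functions. This shows that $(k*(w_nb))(t)\to(k*(wb))(t)$ in norm. Dominated convergence and (2.1) finish the proof. Q.E.D.

## 3. The kernels for which convexity is superfluous

The sufficiency of a dead time is just the method of steps for delay equations.

THEOREM 3.1. *If hypotheses $H(A)$, $H(k)$, $H(F)(1)$ and $H(F)(3)$ hold and $k$ has a dead time, then $(*)$ has a solution on $T$ for every $x_0\in H$.*

*Proof.* Let $k=0$ a.e. on $[0,\delta]$ and put $t_j=\min\{j\delta,r\}$. Suppose that a solution and its selector $f$ are known on $[0,t_j]$; for $j=0$ nothing is required. Extend $f$ by zero and solve $\dot x+A(t,x)=k*f$, $x(0)=x_0$ on $[0,t_{j+1}]$. By uniqueness, $x$ extends the known solution.

Now redefine $f$ on $(t_j,t_{j+1}]$ as a measurable selector of $F(\cdot,x(\cdot))$. One exists by Aumann's theorem (Wagner [18]), and it lies in $L^q$ by $H(F)(3)$. This change does not affect $k*f$ on $[0,t_{j+1}]$, so $x$ is a solution there. We reach $r$ in finitely many steps. Q.E.D.

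For the converse we build a linear operator whose present state determines the whole past of the input. A relay acting on that state can then bypass the kernel.

THEOREM 3.2. *If $\dim H=\infty$ and hypothesis $H(k)$ holds, then the following are equivalent.*

(a) *$k$ has a dead time.*

(b) *For every triple over $H$, all $A,F$ satisfying $H(A)$, $H(F)$ and every $x_0\in H$, problem $(*)$ has a solution on $T$.*

(c) *For every triple over $H$, every symmetric coercive $A\in\mathcal L(X,X^*)$, every unit vector $b$ and every continuous $\sigma:H\to\mathbb R$, problem $(*)$ with $x_0=0$ and $F(x)=-\operatorname{Sgn}(\sigma(x))\,b$ has a local solution.*

*Proof.* Theorem 3.1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. We assume that $k$ has no dead time and disprove (c).

*Step 1: the operator.* Each set $\{x:k(\cdot)x=0\text{ a.e. on }[0,r/j]\}$, $j\ge1$, is a closed subspace of $H$. It is proper, because $H$ is separable and $k$ has no dead time. By Baire's theorem some unit vector $b$ lies in none of these subspaces. The same argument then gives a unit vector $v$ such that $\kappa=(k(\cdot)b,v)$ has no dead time.

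Along any orthonormal sequence $(h_m)$ we have $\|(k(\cdot)b,h_m)\|_{L^1}\to0$, by dominated convergence. Hence $H$ has an orthonormal basis $\{v\}\cup\{v_n\}_{n\ge1}\cup\{v_n'\}_{n\ge1}$ such that

$$\kappa_n=(k(\cdot)b,v_n)\quad\text{satisfies}\quad\|\kappa_n\|_{L^1}\le e^{-n^2}.$$

Let $E_n(t)=e^{-nt}$. The two kernels

$$\hat\kappa_\varepsilon=\kappa+\varepsilon\sum_{n\ge1}2^{-n}E_n*\kappa_n,\qquad\varepsilon=\pm1,$$

add up to $2\kappa$. So we can fix $\varepsilon$ such that $\hat\kappa_\varepsilon$ has no dead time. Put $z=\varepsilon\sum_n2^{-n}v_n$; then $z\perp v$ and $|z|<1$.

Let $X$ be the Hilbert space of all $x\in H$ with

$$\|x\|^2=(x,v)^2+\sum_{n\ge1}n\big((x,v_n)^2+(x,v_n')^2\big)<\infty.$$

It is densely and compactly embedded in $H$. Define

$$\langle Ax,y\rangle=(x,y)_X-(x,v)(y,z)-(x,z)(y,v).$$

This operator is bounded and symmetric, and $\langle Ax,x\rangle\ge(1-|z|)\|x\|^2$.

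*Step 2: for $x_0=0$, the map $w\mapsto x_w(r)$ is injective on $B$.* The map is linear, so suppose that $x_w(r)=0$. The functions $y=(x_w,v)$ and $y_n=(x_w,v_n)$ vanish at $0$ and satisfy

$$\dot y_n+ny_n=\varepsilon2^{-n}y+\kappa_n*w,\tag{3.1}$$

$$\dot y+y=\varepsilon\sum_n2^{-n}y_n+\kappa*w.\tag{3.2}$$

Multiply (3.1) by $e^{ns}$ and integrate over $T$. Since $y_n(r)=0$, we get

$$\Big|\int_0^re^{ns}y(s)\,ds\Big|\le2^n\,r\,e^{nr-n^2}.$$

By (P2), $y=0$. Now (3.1) gives $y_n=E_n*\kappa_n*w$, and (3.2) becomes $\hat\kappa_\varepsilon*w=0$. By (P1), $w=0$.

*Step 3: the relay.* By lemma 2.1 and step 2, $w\mapsto x_w(r)$ is a homeomorphism of $B$ onto a compact subset of $H$. Tietze's theorem therefore provides a continuous $\sigma:H\to\mathbb R$ with $\sigma(x_w(r))=\int_0^rw$ for all $w\in B$.

Given $t\in T$, let $w^t$ be $w$ delayed by $r-t$, with value $0$ on $[0,r-t)$. By time invariance, $x_w(t)=x_{w^t}(r)$. Hence

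$$\sigma(x_w(t))=\int_0^tw(s)\,ds\qquad(w\in B,\ t\in T).\tag{3.3}$$

Suppose that the problem in (c) has a solution on $[0,\tau]$, with selector $ub$. Extend $u$ by zero and put $V(t)=\int_0^tu$. By (3.3), $\dot V\in-\operatorname{Sgn}V$ a.e. on $[0,\tau]$. Thus $\frac d{dt}V^2=-2|V|\le0$, and so $V=0$. This contradicts $|u|=1$. Q.E.D.

## 4. Nonexistence for a prescribed operator

Now let the triple, the operator $A$ and the initial state $x_0$ be given. The state need no longer determine the past, so a different mechanism is needed. Let $\phi$ be the solution of $\dot\phi+A(t,\phi)=0$, $\phi(0)=x_0$, and put

$$\rho_w(t)=|x_w(t)-\phi(t)|.$$

Our relay will oscillate faster and faster as the state approaches $\phi(t)$. No trajectory can then get away from $\phi$, and $\phi$ itself is not a solution.

A trajectory could try to exploit such a relay by moving back and forth between two regions of different frequency. To prevent this, we let the boundaries between the regions rise faster than any trajectory can.

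LEMMA 4.1. *Given positive numbers $\varepsilon_0,\varepsilon_1,\dots$, there is a multifunction $R:T\times[0,\infty)\to2^{\{-1,1\}}\setminus\{\emptyset\}$ with closed graph and the following property. Let $0<\tau<\min\{r,1\}$ and let $J\ge0$ be an integer. If $\rho:[0,\tau]\to[0,2^{-J}]$ is continuous, $\rho(t)-t$ is nonincreasing, and $u$ is a measurable selector of $R(\cdot,\rho(\cdot))$, then*

$$\Big|\int_0^tu\,\chi_{\{\rho>0\}}\,ds\Big|\le\varepsilon_J\qquad(0\le t\le\tau).$$

*Proof.* For $j\ge0$ choose an integer $N_j\ge2^{2j+3}/\min_{i\le j}\varepsilon_i$ and set

$$s_j(t)=(-1)^{\lfloor N_jt\rfloor},\qquad\theta_j(t)=2^{-j}\big(1+2^{j+1}t-\lfloor2^{j+1}t\rfloor\big).$$

Thus $\theta_j$ is a sawtooth of slope $2$ with values in $[2^{-j},2^{1-j})$. For $a>0$ define

$$S(t,a)=\begin{cases}s_j(t)&\text{if }\theta_{j+1}(t)\le a<\theta_j(t),\\1&\text{if }a\ge\theta_0(t).\end{cases}$$

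Let the graph of $R$ be the closure of the graph of $S$ in $T\times[0,\infty)\times\{-1,1\}$. All values of $R$ are nonempty.

Put $D_j=\{t\in[0,\tau]:\theta_{j+1}(t)<\rho(t)<\theta_j(t)\}$. Divide $[0,1)$ into $2^{j+2}$ equal intervals, closed on the left. On each of them, $\rho-\theta_j$ and $\rho-\theta_{j+1}$ are strictly decreasing where defined. Hence $D_j$ is a union of at most $2^{j+2}$ disjoint intervals, and $\{\rho=\theta_j\}$ is finite.

Since $\rho\le2^{-J}$, the sets $D_j$ with $j<J$ are empty, and those with $j\ge J$ partition $\{\rho>0\}$ up to a countable set. If $t\in D_j$ is irrational, then $S$ is constant near $(t,\rho(t))$. So $u=s_j$ a.e. on $D_j$. The integral of $s_j$ over any interval has modulus at most $1/N_j$. Therefore the integral in the statement is bounded by

$$\sum_{j\ge J}\frac{2^{j+2}}{N_j}\le\varepsilon_J\sum_{j\ge J}2^{-j-1}\le\varepsilon_J.\qquad\text{Q.E.D.}$$

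The lemma says nothing about the set $\{\rho=0\}$, where both signs are available. The next hypothesis deals with that set.

$H(b)$: $b\in C(T,H)$ vanishes nowhere and

1. $r\|k\|_\infty\|b\|_\infty\le1$;
2. there is $\tau_0\in(0,\min\{r,1\})$ such that $w=0$ is the only element of $B$ which vanishes outside $[0,\tau_0]$ and satisfies $w\rho_w=0$ a.e.

THEOREM 4.2. *If hypotheses $H(A)$, $H(k)$ and $H(b)$ hold, then there is a relay*

$$F(t,x)=R\big(t,|x-\phi(t)|\big)\,b(t)$$

*for which $(*)$ has no local solution.*

*Proof.* Let $B_0$ be the compact set of those $w\in B$ which vanish outside $[0,\tau_0]$. We claim that for each $J\ge0$ there is $\varepsilon_J>0$ such that

$$u\in B_0,\quad[u\chi_{\{\rho_u>0\}}]\le\varepsilon_J\quad\Longrightarrow\quad\max_T\rho_u\le2^{-J-1}.\tag{4.1}$$

Otherwise there are $u_n\in B_0$ with $[u_n\chi_{\{\rho_{u_n}>0\}}]\to0$ and $\max_T\rho_{u_n}>2^{-J-1}$. We may assume that $u_n\to w$ in $B_0$. By lemma 2.1, $\rho_{u_n}\to\rho_w$ uniformly. The functions $w_n=u_n\chi_{\{\rho_{u_n}=0\}}$ also tend to $w$ weakly$^*$, and $w_n\rho_{u_n}=0$. Hence $w\rho_w=0$ a.e. By $H(b)(2)$ we get $w=0$, so $\rho_{u_n}\to0$ uniformly. This contradiction proves (4.1).

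Take $R$ from lemma 4.1 with these numbers $\varepsilon_J$. Suppose that $(*)$ has a solution on $[0,\tau]$, where we may assume $\tau\le\tau_0$. Write its selector as $ub$ and extend $u$ by zero. The solution then coincides with $x_u$ on $[0,\tau]$.

By $H(b)(1)$ we have $|k*(ub)|\le1$. So (2.1) shows that $\rho_u(t)-t$ is nonincreasing, and in particular $\rho_u\le1$ on $[0,\tau]$. If $\rho_u\le2^{-J}$ on $[0,\tau]$, then lemma 4.1 and (4.1) give $\rho_u\le2^{-J-1}$. By induction, $\rho_u=0$ on $[0,\tau]$. Thus $u\rho_u=0$ on $T$, and $H(b)(2)$ gives $u=0$. This contradicts $|u|=1$ a.e. on $[0,\tau]$. Q.E.D.

Hypothesis $H(b)$ can be verified without reference to $A$ or $x_0$. On the set $\{\rho_w=0\}$ we have $A(t,x_w(t))=A(t,\phi(t))$. By (P3), applied in $X^*$, we also have $\dot x_w=\dot\phi$ a.e. there. Hence $k*(wb)=0$ a.e. on that set. So it suffices to find a nowhere vanishing $b\in C(T,H)$ and a $\tau_0>0$ such that

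$$w\in B,\quad w=0\text{ outside }[0,\tau_0],\quad w\cdot\big(k*(wb)\big)=0\text{ a.e.}\quad\Longrightarrow\quad w=0.\tag{4.2}$$

Every sufficiently small positive multiple of such a $b$ satisfies $H(b)$, for all $A$ and $x_0$. We establish (4.2) for two classes of kernels. The first is the following.

$H(k)_1$: $H(k)$ holds, and the operator $K(t)x=\int_0^tk(s)x\,ds$ is noncompact for arbitrarily small $t>0$.

The choice of $b$ below is modelled on the standard examples in which Lyapunov's convexity theorem fails in infinite dimensions (Diestel-Uhl [5], chapter IX).

THEOREM 4.3. *If hypotheses $H(A)$ and $H(k)_1$ hold, then for every $x_0\in H$ there is a relay for which $(*)$ has no local solution.*

*Proof.* Take $t_i\downarrow0$ with $K(t_i)$ noncompact. The adjoint $K(t_i)^*$ is noncompact too. So there are $\gamma_i>0$ and vectors $b_{im},v_{im}$ in the unit ball such that

$$v_{im}\to0\text{ weakly as }m\to\infty,\qquad(K(t_i)b_{im},v_{im})\ge\gamma_i.$$

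Passing to a subsequence in $m$, we may assume that $(k(\cdot)b_{im},v_{im})\to\kappa_i$ weakly$^*$ in $L^\infty(T)$. Then

$$\int_0^{t_i}\kappa_i\ge\gamma_i>0.\tag{4.3}$$

Let $(i_n,l_n)_{n\ge1}$ run through every pair of integers $i\ge1$, $l\ge0$ infinitely often, with $l_1=0$. Define $b_n=b_{i_nm_n}$ and $v_n=v_{i_nm_n}$ inductively, taking $m_n\ge n$ so large that

$$\sum_{j<n}\|(k(\cdot)b_j,v_n)\|_{L^1}\le\frac1{n\cdot n!}.$$

This is possible by dominated convergence. Put

$$b(s)=\sum_{n\ge1}\frac1{n!}\Big(\frac sr\Big)^{l_n}b_n.$$

The function $b$ is continuous. We may take all the $b_{im}$ to be unit vectors, and then $|b(s)|\ge1-\sum_{n\ge2}1/n!>0$. For $w\in B$ and $t\in T$,

$$\Big|\,n!\big((k*(wb))(t),v_n\big)-\int_0^t(k(t-s)b_n,v_n)\Big(\frac sr\Big)^{l_n}w(s)\,ds\Big|\le\frac{1+r\|k\|_\infty}n.$$

Suppose that $(k*(wb))(t)=0$. Letting $n\to\infty$ along the indices with $(i_n,l_n)=(i,l)$, we get

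$$\int_0^t\kappa_i(t-s)\,s^l\,w(s)\,ds=0\qquad\text{for all }i,l.$$

By the Weierstrass theorem, $\kappa_i(t-s)w(s)=0$ for a.e. $s\in(0,t)$.

Now let $w\cdot(k*(wb))=0$ a.e., and suppose that $E=\{w\ne0\}$ has positive measure. The preceding conclusion holds for a.e. $t\in E$. Hence

$$0=\int_E\int_{E\cap(0,t)}|\kappa_i(t-s)|\,ds\,dt=\int_0^r|\kappa_i(h)|\,\lambda\big(E\cap(E+h)\big)\,dh.$$

The function $h\mapsto\lambda(E\cap(E+h))$ is continuous and positive at $0$. So all the $\kappa_i$ vanish a.e. on one and the same interval $[0,\delta]$. For $t_i<\delta$ this contradicts (4.3). Thus (4.2) holds and theorem 4.2 applies. Q.E.D.

The second class places no condition on the dimension.

DEFINITION III. A function $\kappa\in L^\infty(T)$ is *nonoscillating* if it agrees a.e. on some interval $(0,\delta)$ with a real analytic function, not identically zero, such that each derivative $\kappa^{(j)}$, $j\ge0$, is monotone on some interval $(0,\delta_j)$.

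This includes every function which is analytic at $0$ and not identically zero near $0$. It also includes every bounded nonzero logarithmico-exponential function (Hardy [9]), such as $t^\gamma$ with $\gamma\ge0$, $t^{-3/2}e^{-1/t}$ and $\exp(-e^{1/t})$. For such kernels, (P1) has the following sharper form.

LEMMA 4.4. *If $\kappa$ is nonoscillating, then there is $\tau_0>0$ such that every $w\in B$ which vanishes outside $[0,\tau_0]$ and satisfies $w\cdot(\kappa*w)=0$ a.e. is zero.*

*Proof.* Put $E=\{w\ne0\}$. Each limit $L_j=\kappa^{(j)}(0+)$ exists in $[-\infty,\infty]$.

*Case 1: some $L_j$ is nonzero.* Let $m$ be the first such index and put $\psi=\kappa^{(m)}$. We may assume that $L_m>0$. For $j<m$, the function $\kappa^{(j)}$ is monotone near $0$ and tends to $0$, so it is the primitive of the integrable function $\kappa^{(j+1)}$. Thus, for small $\tau_0$, we have $\psi\in L^1(0,\tau_0)$ and $(\kappa^{(j)}*w)'=\kappa^{(j+1)}*w$ on $[0,\tau_0]$. Applying (P3) $m$ times gives

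$$\psi*w=0\quad\text{a.e. on }E.\tag{4.4}$$

Suppose that $L_m<\infty$. Then $\psi'$ is integrable near $0$, and one more differentiation gives $L_mw+\psi'*w=0$ a.e. on $E$. Hence $L_m\|w\|_\infty\le\|\psi'\|_{L^1(0,\tau_0)}\|w\|_\infty$. For small $\tau_0$ this forces $w=0$.

Suppose that $L_m=\infty$. By monotonicity, $\psi'\to-\infty$ and $\psi''\to+\infty$ at $0$. Choose $\tau_0$ such that $\psi>0$, $\psi'<0$ and $\psi''>0$ on $(0,\tau_0]$. We use the classical argument that such a kernel is of positive type (see [8], chapter 16). For $0<h\le\tau_0$,

$$\psi(h)=\psi(\tau_0)+|\psi'(\tau_0)|(\tau_0-h)+\int_0^{\tau_0}(a-h)^+\psi''(a)\,da.$$

Moreover, with $w$ extended by zero,

$$\iint(a-|t-s|)^+w(t)w(s)\,ds\,dt=\int_{\mathbb R}\Big(\int_\xi^{\xi+a}w\Big)^2d\xi.$$

Combining these identities with (4.4), we obtain

$$0=\iint\psi(|t-s|)w(t)w(s)\,ds\,dt\ge|\psi'(\tau_0)|\int_{-\tau_0}^0\Big(\int_0^{\xi+\tau_0}w\Big)^2d\xi.$$

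So $w=0$.

*Case 2: all $L_j$ are zero.* Then $\kappa(h)=O(h^N)$ for every $N$. Take $\tau_0<\delta$ and suppose that the essential support $\Sigma$ of $w$ is nonempty. It is compact and has no isolated points. The continuous function $g=\kappa*w$ vanishes on $\Sigma$ and on $[0,\min\Sigma]$. By (P1) it does not vanish identically on $[0,\max\Sigma]$. So there are points $\alpha<\beta$ of $\Sigma$ such that $(\alpha,\beta)\cap\Sigma=\emptyset$ and $g\not\equiv0$ on $(\alpha,\beta)$.

The function $g_0(t)=\int_0^\alpha\kappa(t-s)w(s)\,ds$ is analytic on $(\alpha,\delta)$ and equals $g$ on $(\alpha,\beta]$. Its zero at $\beta$ therefore has finite order. For $t>\beta$,

$$g(t)-g_0(t)=\int_\beta^t\kappa(t-s)w(s)\,ds=O\big((t-\beta)^N\big)\quad\text{for every }N.$$

Hence $g$ has no zeros in some interval $(\beta,\beta+\eta)$. Then $\beta$ is isolated in $\Sigma$, a contradiction. Q.E.D.

$H(k)_2$: $H(k)$ holds, and $(k(\cdot)b,v)$ is nonoscillating for some $b,v\in H$.

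THEOREM 4.5. *If hypotheses $H(A)$ and $H(k)_2$ hold, then for every $x_0\in H$ there is a relay for which $(*)$ has no local solution.*

*Proof.* Taking the inner product with $v$ and using lemma 4.4, we see that the constant function $b$ satisfies (4.2). Apply theorem 4.2. Q.E.D.

For scalar kernels we can now keep the triple fixed in the characterization.

THEOREM 4.6. *Fix a triple with $\dim H\ge2$ and let $k(t)=\kappa(t)I$ with $\kappa\in L^\infty(T)$. Then $(*)$ has a local solution for all $A,F$ satisfying $H(A)$, $H(F)$ and all $x_0\in H$ if and only if $\kappa$ has a dead time. If $\dim H=\infty$, the equivalence also holds with $A$ and $x_0$ fixed.*

*Proof.* Sufficiency is theorem 3.1. Suppose that $\kappa$ has no dead time. If $\dim H=\infty$, then $K(t)=(\int_0^t\kappa)I$ is noncompact for arbitrarily small $t$, and theorem 4.3 applies.

If $2\le\dim H<\infty$, then $X=H$. Take orthonormal vectors $v_1,v_2$ and put

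$$A(x)=2x-|(x,v_1)|\,v_2,\qquad x_0=0,\qquad b=\gamma v_1,$$

with $\gamma>0$ small enough for $H(b)(1)$. The last term of $A$ is 1-Lipschitz and vanishes at $0$. So $H(A)$ holds with $p=2$, and $\phi=0$. The function $y=(x_w,v_1)$ satisfies

$$\dot y+2y=\gamma\,\kappa*w,\qquad(x_w(t),v_2)=\int_0^te^{-2(t-s)}|y(s)|\,ds.$$

If $\rho_w(t)=0$, then $y=0$ on $[0,t]$, and so $w=0$ a.e. on $[0,t]$ by (P1). Applying this at the last zero of $\rho_w$ gives $H(b)(2)$. Theorem 4.2 completes the proof. Q.E.D.

*Remarks.* (1) For a prescribed $A$, we do not know whether every kernel without dead time admits a relay with no local solution. In finite dimensions we do not know this for all matrix kernels, or for all scalar kernels in dimension one, even if $A$ may be chosen.

(2) Any continuous scalar exceptions form a meagre subset of $C(T)$. Indeed, let $C_j$ be the set of those $\kappa\in C(T)$ for which $w\cdot(\kappa*w)=0$ for some $w\in B$ with $[w]\ge1/j$. It is closed, because $B$ is compact and $(\kappa,w)\mapsto\kappa*w$ is continuous into $C(T)$. It contains no nonzero polynomial, as one sees by translating and truncating $w$ and applying lemma 4.4. So each $C_j$ is nowhere dense, and outside $\bigcup_jC_j$ condition (4.2) holds with any constant $b\ne0$.

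## 5. Examples

(a) Let $Z\subset\mathbb R^d$ be a bounded domain with smooth boundary, and let $p\ge2$. Consider the on-off control system

$$\left\{\begin{aligned}&\frac{\partial x}{\partial t}-\operatorname{div}\big(|\nabla x|^{p-2}\nabla x\big)=\int_0^t\kappa(t-s,z)\,b(s,z)\,u(s)\,ds\quad\text{on }T\times Z,\\&x|_{T\times\partial Z}=0,\qquad x(0,\cdot)=x_0,\qquad u(t)\in U(t,x(t,\cdot))\text{ a.e.}\end{aligned}\right.\tag{$**$}$$

$H(U)$: $U:T\times L^2(Z)\to2^{\{-1,1\}}\setminus\{\emptyset\}$ has closed graph, and $b\in C(T,L^2(Z))$ satisfies $b(t,\cdot)\ne0$ for all $t$.

THEOREM 5.1. *Fix $\kappa\in L^\infty(T\times Z)$ and $x_0\in L^2(Z)$. Then $(**)$ has an admissible state-control pair for all $U,b$ satisfying $H(U)$ if and only if $\kappa=0$ a.e. on $(0,\delta)\times Z$ for some $\delta>0$.*

*Proof.* Take $X=W_0^{1,p}(Z)$ and $H=L^2(Z)$, and let $k(t)$ be multiplication by $\kappa(t,\cdot)$. Hypotheses $H(A)$ and $H(k)$ hold. The operator $K(t)$ is multiplication by $\int_0^t\kappa(s,\cdot)\,ds$, and a multiplication operator on $L^2(Z)$ is compact only if it is zero. So either $k$ has a dead time or $H(k)_1$ holds. Apply theorems 3.1 and 4.3. Q.E.D.

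(b) If $A$ is omitted and $k(t)=t^{n-2}/(n-2)!$, $n\ge2$, then $(*)$ becomes $x^{(n)}\in F$. For this family there is an explicit autonomous counterexample which does not depend on $n$:

$$F(x)=\operatorname{Sgn}\sin e^{1/|x|}\quad(x\ne0),\qquad F(0)=\{-1,1\}.$$

Its graph is closed. We will use the following sublevel set estimate (see Carbery-Christ-Wright [4]). If $j\ge1$, $v\in C^j(I)$ and $|v^{(j)}|\ge\mu>0$ on the interval $I$, then $\lambda\{t\in I:|v(t)|\le\delta\}\le C_j(\delta/\mu)^{1/j}$.

THEOREM 5.2. *Let $n\ge1$ and $\tau>0$. There is no $x\in W^{n,1}(0,\tau)$ such that*

$$x^{(n)}(t)\in F(x(t))\text{ a.e.},\qquad x(0)=\dots=x^{(n-1)}(0)=0.$$

*Proof.* Suppose that $x$ is a solution. We may take $\tau\le1$ as small as we please. Below, $C$ depends only on $n$.

Put $G(y)=\int_0^y\operatorname{sgn}\sin e^{1/|\eta|}\,d\eta$. The substitution $\xi=e^{1/|\eta|}$ and the second mean value theorem give $|G(y)|\le\pi y^2e^{-1/|y|}$. Since $|x^{(n)}|=1$ a.e., (P3) shows that every level set of $x$ is null. Thus $m=\max|x|$ lies in $(0,\tau]$, and

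$$(G\circ x)'=x^{(n)}x'\text{ a.e.},\qquad|G\circ x|\le\varepsilon:=\pi e^{-1/m}.\tag{5.1}$$

If $n=1$, integration gives $\tau\le\pi e^{-1/\tau}$, which is false for small $\tau$.

Let $n\ge2$. Put $N=n-1$, $v=x'$ and $\zeta(t)=\max_{0\le j<N}|v^{(j)}(t)|$. All the functions $v^{(j)}$, $j<N$, are 1-Lipschitz. Set

$$\theta=\varepsilon^{1/(4N+3)},\qquad\delta=\theta^{2N+1},$$

with $\tau$ so small that $\theta<1/2$. We claim that $\zeta\le C\theta$ on $[0,\tau]$.

Let $\zeta(t_1)>\theta$, and let $t_0$ be the last time before $t_1$ at which $\zeta=\theta$. Divide $[t_0,t_1]$ into at most $3/\theta$ intervals of length at most $\theta/2$. On each of them, some $|v^{(j)}|$ with $j<N$ is at least $\theta/2$ throughout. If $j=0$, the interval does not meet $\{|v|\le\delta\}$. If $j\ge1$, it meets this set in measure at most $C(\delta/\theta)^{1/j}\le C\theta^2$. Hence

$$\lambda\{t\in[t_0,t_1]:|v(t)|\le\delta\}\le C\theta.\tag{5.2}$$

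The function $\psi(a)=a/\max\{a^2,\delta^2\}$ is bounded by $\delta^{-1}$ and has Lipschitz constant $\delta^{-2}$. Also, $1-a\psi(a)$ lies in $[0,1]$ and vanishes for $|a|\ge\delta$. By (5.1),

$$v^{(N)}=(G\circ x)'\,\psi(v)+v^{(N)}\big(1-v\psi(v)\big)\quad\text{a.e.}$$

Integrate from $t_0$ to $t\le t_1$, using integration by parts for the first term and (5.2) for the second. We get

$$|v^{(N-1)}(t)-v^{(N-1)}(t_0)|\le3\varepsilon\delta^{-2}+C\theta\le C\theta.$$

Since $\zeta(t_0)=\theta$, successive integrations give $\zeta(t_1)\le C\theta$. This proves the claim.

Consequently $m\le\max|v|\le C(\pi e^{-1/m})^{1/(4N+3)}$. Since $0<m\le\tau$, this is impossible for small $\tau$. Q.E.D.

## REFERENCES

[1] J.-P. AUBIN AND A. CELLINA, "Differential Inclusions" Springer, Berlin (1984).

[2] V. BARBU, "Nonlinear Semigroups and Differential Equations in Banach Spaces" Noordhoff, Leyden (1976).

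[3] A. BRESSAN, A. CELLINA AND G. COLOMBO, "Upper semicontinuous differential inclusions without convexity" Proc. Amer. Math. Soc. 106 (1989), pp. 771-775.

[4] A. CARBERY, M. CHRIST AND J. WRIGHT, "Multidimensional van der Corput and sublevel set estimates" J. Amer. Math. Soc. 12 (1999), pp. 981-1015.

[5] J. DIESTEL AND J. UHL, "Vector Measures" Math. Surveys 15, A.M.S., Providence (1977).

[6] R. DOSS, "An elementary proof of Titchmarsh's convolution theorem" Proc. Amer. Math. Soc. 104 (1988), pp. 181-184.

[7] E. FARKHI, T. DONCHEV AND R. BAIER, "Existence of solutions for nonconvex differential inclusions of monotone type" arXiv:1307.1871.

[8] G. GRIPENBERG, S.-O. LONDEN AND O. STAFFANS, "Volterra Integral and Functional Equations" Cambridge University Press (1990).

[9] G. H. HARDY, "Orders of Infinity" Cambridge University Press (1910).

[10] M. IVANOV, "Differential inclusions and the chattering phenomenon" arXiv:2610.03561.

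[11] A. JOURANI, D. NARVÁEZ AND E. VILCHES, "Volterra sweeping processes with multivalued perturbations under compactness conditions" arXiv:2608.22691.

[12] M. KRASTANOV, N. RIBARSKA AND TS. TSACHEV, "On the existence of solutions to differential inclusions with nonconvex right-hand sides" SIAM J. Optim. 18 (2007), pp. 733-751.

[13] J.-L. LIONS, "Quelques Méthodes de Résolution des Problèmes aux Limites Non Linéaires" Dunod, Paris (1969).

[14] J. MIKUSIŃSKI, "Operational Calculus" Pergamon Press, New York (1959).

[15] N. S. PAPAGEORGIOU, "Nonlinear Volterra integrodifferential evolution inclusions and optimal control" Kodai Math. J. 14 (1991), pp. 254-280.

[16] A. POGROMSKY, W. HEEMELS AND H. NIJMEIJER, "On solution concepts and well-posedness of linear relay systems" Automatica 39 (2003), pp. 2139-2147.

[17] L. Q. THUAN AND M. K. CAMLIBEL, "On the existence, uniqueness and nature of Carathéodory and Filippov solutions for bimodal piecewise affine dynamical systems" arXiv:1204.4874.

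[18] D. WAGNER, "Survey of measurable selection theorems" SIAM J. Control Optim. 15 (1977), pp. 859-903.
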